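# A SHORT PROOF OF THE CONVERGENCE RATES FOR OFFLINE SIMULATION ONLINE APPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the convergence rates of Gao, Li, and Du (2019) for stochastic kriging (SK) with randomly sampled covariates. They concern the maximal integrated mean squared error (IMSE) and the integrated probability of false selection (IPFS). The setting has exponentially decaying kernel eigenvalues, eigenfunctions with bounded moments, bounded noise variances, and linearly independent regressors in the kernel's Hilbert space. We derive both rates from one pointwise bound on the SK error, whose proof uses only the kriging equations and the Cauchy–Schwarz and Markov inequalities. The resulting rate is uniform in the number of replications, is slightly sharper than the original, and needs only fourth moments. Under Gaussian noise and the original tail conditions, we also recover the exponential bounds on IPFS. These have the original constants when the designs are modeled independently, and smaller constants otherwise. An example shows that the original constants cannot all be kept under arbitrary dependence.

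## 1 INTRODUCTION

Stochastic simulation serves both system evaluation (SE) and system optimization (SO), but it is often too slow to run once a decision is due. In offline simulation online application (OSOA), the experiments are run beforehand at sampled values of the input parameters, or covariates. A fitted model then answers queries in real time (Shen, Hong, and Zhang 2017). The question is how accurate these answers are after $m$ covariate points have each received $n$ replications.

Gao, Li, and Du (2019) answered this question for SK (Ankenman, Nelson, and Staum 2010) with exponentially decaying kernels. Their Theorem 1 bounds the maximal IMSE, and their Theorem 2 bounds the IPFS. The proofs appear in Li, Gao, and Du (2023). They split the mean squared error (MSE) into a process part and a regression part and bound each by truncating the eigen-expansion. The remainders have the form produced by matrix moment inequalities in Zhang, Duchi, and Wainwright (2015), and the truncation level must then be balanced against them.

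In this paper, we prove both theorems without splitting the MSE, truncating the kernel, or using any random matrix inequality. The whole MSE at a point is the value there of a function $g$ whose norm is controlled by that same MSE. The Cauchy–Schwarz inequality then bounds the squared MSE by a small multiple of the MSE, and we divide. The only probabilistic calculation in this bound is the variance of a scalar sample mean.

Two lines of earlier work are close to ours. The first studies the error of Gaussian process regression with a known mean. The simplest argument we know there is Lemma 2 of Mourtada and Rosasco (2022), which combines exchangeability, the Sherman–Morrison identity and matrix concavity. For a bounded kernel it gives the IMSE rate for fixed $n$, in expectation and with no condition on the eigenfunctions. However, it loses a factor of order $n$ and does not cover the unknown regression term. Le Gratiet and Garnier (2012) identified the function $\lambda\Gamma_\lambda$ below as the limit of the MSE for fixed $\lambda$. Yang, Bhattacharya, and Pati (2017) represented the posterior covariance as a ridge regression residual and analyzed it in the norm $\|\cdot\|_\lambda$ used here, assuming bounded eigenfunctions.

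The second line is spline smoothing, from which we borrow both of our lemmas. Lemma 1 is a form of the classical duality between kriging and splines (Wahba 1990). Lemma 2 is the double-sum argument of Gu and Qiu (1994); see also Gu (2002). We prove both in full. Our contribution is to show that together they give the complete result, including the regression term and the dependence on $n$.

## 2 PROBLEM STATEMENT

There are $k$ designs and a covariate space $\mathscr X\subseteq\mathbb R^d$. We use the following notation:

- $\mathbf X_m=(\mathbf x_1,\dots,\mathbf x_m)$ and $\mathbf x^*$: the covariate points and the test point, drawn independently from $\mathbb P_{\mathbf x}$;
- $y_i(\mathbf x)$: the mean performance of design $i$;
- $g(\mathbf X_m)$: the column vector of values $g(\mathbf x_j)$ of a function $g$;
- $\overline{\mathbf Y}_i=y_i(\mathbf X_m)+\overline{\boldsymbol\varepsilon}_i$: the sample means from $n$ replications per point;
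- $\Sigma_{\varepsilon,i}$: the covariance matrix of $\overline{\boldsymbol\varepsilon}_i$ given $\mathbf X_m$;
- $\|g\|_2^2=\mathrm E_{\mathbf x^*}[g(\mathbf x^*)^2]$ and $\|g\|_m^2=m^{-1}\sum_j g(\mathbf x_j)^2$.

The SK model is
$$y_i(\mathbf x)=\mathbf f_i(\mathbf x)^\top\beta_i+M_i(\mathbf x).$$
Here $\mathbf f_i=(\mathrm f_{i1},\dots,\mathrm f_{iq})^\top$ is known and $\beta_i$ is unknown. The processes $M_1,\dots,M_k$ are centered and jointly Gaussian, with covariance kernels $K_1,\dots,K_k$. We do not need stationarity.

Let $\mathbf F_i$ be the $m\times q$ matrix with rows $\mathbf f_i(\mathbf x_j)^\top$, and let $\Sigma_{y,i}=K_i(\mathbf X_m,\mathbf X_m)+\Sigma_{\varepsilon,i}$. Suppressing $i$, the SK predictor is $\widehat y(\mathbf x)=w^\top\overline{\mathbf Y}$, where $(w,b)\in\mathbb R^m\times\mathbb R^q$ solves the kriging equations
$$\Sigma_yw=K(\mathbf X_m,\mathbf x)+\mathbf Fb,\qquad \mathbf F^\top w=\mathbf f(\mathbf x).\tag{1}$$
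Given $\mathbf X_m$, the error $y(\mathbf x)-\widehat y(\mathbf x)=M(\mathbf x)-w^\top M(\mathbf X_m)-w^\top\overline{\boldsymbol\varepsilon}$ has mean zero and variance
$$\mathrm{MSE}(\mathbf x)=K(\mathbf x,\mathbf x)-2w^\top K(\mathbf X_m,\mathbf x)+w^\top\Sigma_yw.\tag{2}$$
When $\mathbf F$ has rank $q$, solving (1) gives
$$b=(\mathbf F^\top\Sigma_y^{-1}\mathbf F)^{-1}\{\mathbf f(\mathbf x)-\mathbf F^\top\Sigma_y^{-1}K(\mathbf X_m,\mathbf x)\},$$
and substitution yields the predictor and optimal MSE displayed in Gao et al. (2019). Otherwise we set $\mathrm{MSE}=\infty$ and predict arbitrarily.

As in that paper, each kernel has a pointwise Mercer expansion $K_i(\mathbf x,\mathbf x')=\sum_l\mu_l^i\phi_l^i(\mathbf x)\phi_l^i(\mathbf x')$, with the $\phi_l^i$ orthonormal in $L_2(\mathbb P_{\mathbf x})$. The eigenvalues are nonincreasing and decay exponentially with exponent $\kappa^i>0$. Of this decay we use only that, for some $C_0,c>0$,
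$$0<\mu_l^i\le C_0\exp(-cl^{\kappa}),\qquad \kappa=\min_i\kappa^i.\tag{3}$$
The reproducing kernel Hilbert space $\mathbb H_i$ consists of the functions $g=\sum_l\theta_l\phi^i_l$ with $\|g\|_{\mathbb H_i}^2=\sum_l\theta_l^2/\mu_l^i<\infty$. These series converge absolutely at every point by Cauchy–Schwarz, and $\langle g,K_i(\cdot,\mathbf x)\rangle_{\mathbb H_i}=g(\mathbf x)$.

For SE, the measure is the maximal IMSE,
$$\mathscr M=\max_i\mathrm E_{\mathbf x^*}[\mathrm{MSE}_i(\mathbf x^*)].$$
For SO, fix $\Delta_0>0$ and select $\widehat i(\mathbf x)\in\arg\min_i\widehat y_i(\mathbf x)$. The IPFS is
$$\mathscr P=\mathrm E_{\mathbf x^*}[p(\mathbf x^*)],\qquad p(\mathbf x)=\mathbb P_{M,\varepsilon}\Big(y_{\widehat i(\mathbf x)}(\mathbf x)-\min_iy_i(\mathbf x)\ge\Delta_0\Big).$$
Both measures are functions of $\mathbf X_m$. We write $U_m\lesssim_{\mathbb P_{\mathbf X_m}}V_m$ when $U_m/V_m$ is bounded in probability as $m\to\infty$. The rate function of Gao et al. (2019) is
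$$\overline R=\overline R^{\mathrm{IMSE}}(m,n)=\max_i\max\left\{\frac{\log^{1/\kappa^i}(mn)}{mn},\ \frac{\log^{r(\kappa^i+1)/\kappa^i}(mn)}{m^{r/2}}\right\}.$$

Put $\overline V(\mathbf x)=\max_i\mathrm{MSE}_i(\mathbf x)$. The assumptions and their numbering are those of the same paper.

**Assumption 1** The simulation errors are centered, independent across designs, points and replications, and independent of the Gaussian processes. Their variances lie in $[\underline\sigma_0^2,\overline\sigma_0^2]\subset(0,\infty)$.

**Assumption 2** For some $r>2$ and $\rho<\infty$, $\mathrm E_{\mathbf x^*}|\phi_l^i(\mathbf x^*)|^{2r}\le\rho^{2r}$ for all $i$ and $l$.

**Assumption 3** Every $\mathrm f_{is}$ lies in $\mathbb H_i$, and $\mathrm E_{\mathbf x^*}[\mathbf f_i(\mathbf x^*)\mathbf f_i(\mathbf x^*)^\top]$ is positive definite.

**Assumption 4** $\sum_l\mu_l^i<\infty$ for each $i$. (This also follows from (3).)

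**Assumption 5** The simulation errors are Gaussian.

**Assumption 6** For each $\xi\in(0,1/2)$ there are $d_1,d_2,m_0>0$ such that, for each $m\ge m_0$ and $t>0$, the inequality $\mathbb P_{\mathbf x^*}(\overline V(\mathbf x^*)\ge t\overline R)\le d_1e^{-d_2t}$ has $\mathbb P_{\mathbf X_m}$-probability at least $1-\xi$.

**Assumption 7** For each $\xi\in(0,1/2)$ there are $d_3,m_0>0$ such that, for each $m\ge m_0$, the inequality $\sup_{\mathbf x}\overline V(\mathbf x)\le d_3\overline R$ has $\mathbb P_{\mathbf X_m}$-probability at least $1-\xi$.

Assumption 2 enters only through its consequence $\mathrm E_{\mathbf x^*}[\phi_l^i(\mathbf x^*)^4]\le\rho^4$.

Gao et al. (2019) specify no covariances between different $M_i$. We read their model as having independent $M_i$, in line with the remark in Li et al. (2023, Section 3) that learning one design does not help in learning another. This reading affects only the constants in Theorem 2(ii) and (iii), where we treat both cases.

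## 3 MAIN RESULTS

We first bound the MSE of one design and drop the index $i$. For $\lambda>0$, define
$$a_l=\frac{\mu_l}{\mu_l+\lambda},\qquad \Gamma_\lambda(\mathbf x)=\sum_la_l\phi_l(\mathbf x)^2,\qquad \gamma(\lambda)=\sum_la_l=\mathrm E_{\mathbf x^*}[\Gamma_\lambda(\mathbf x^*)].$$
For $g=\sum_l\theta_l\phi_l\in\mathbb H$, let
$$\|g\|_\lambda^2=\|g\|_2^2+\lambda\|g\|_{\mathbb H}^2=\sum_l\theta_l^2/a_l.$$
By Cauchy–Schwarz,
$$g(\mathbf x)^2\le\Gamma_\lambda(\mathbf x)\|g\|_\lambda^2.\tag{4}$$

The regressors enter through one constant. Their span is a finite-dimensional subspace of $\mathbb H$, so $\|\cdot\|_{\mathbb H}\le A\|\cdot\|_2$ on it for some $A$. If $g=h+\mathbf f^\top b$ with $h\in\mathbb H$, then
$$\|g\|_{\mathbb H}\le\|h\|_{\mathbb H}+A\|g-h\|_2\le(1+A\sqrt{\mu_1})\|h\|_{\mathbb H}+A\|g\|_2.$$
We may therefore fix $B\ge1$, independent of $m$ and $n$, such that
$$\|g\|_{\mathbb H}^2\le B\big(\|h\|_{\mathbb H}^2+\|g\|_2^2\big)\quad\text{whenever } g=h+\mathbf f^\top b.\tag{5}$$

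The first lemma represents the MSE as a function value.

**Lemma 1** Let Assumptions 1 and 3 hold, let $\mathbf F$ have rank $q$, and let $\lambda\ge\overline\sigma_0^2/(mn)$. For each $\mathbf x\in\mathscr X$ there is a function $g=h+\mathbf f^\top b$, with $h\in\mathbb H$, such that
$$g(\mathbf x)=\mathrm{MSE}(\mathbf x),\qquad \|g\|_m^2+\lambda\|h\|_{\mathbb H}^2\le\lambda\,\mathrm{MSE}(\mathbf x).$$

*Proof.* Take $(w,b)$ from (1) and put $h=K(\cdot,\mathbf x)-\sum_jw_jK(\cdot,\mathbf x_j)$. Then (2) reads
$$\mathrm{MSE}(\mathbf x)=\|h\|_{\mathbb H}^2+w^\top\Sigma_\varepsilon w.$$
The first equation in (1) says that $g(\mathbf X_m)=\Sigma_\varepsilon w$. The second equation and the reproducing property give
$$g(\mathbf x)-w^\top g(\mathbf X_m)=h(\mathbf x)-w^\top h(\mathbf X_m)=\|h\|_{\mathbb H}^2.$$
Hence $g(\mathbf x)=\mathrm{MSE}(\mathbf x)$. Finally, $\Sigma_\varepsilon$ is diagonal with entries at most $\overline\sigma_0^2/n\le m\lambda$, so $\|g\|_m^2=w^\top\Sigma_\varepsilon^2w/m\le\lambda w^\top\Sigma_\varepsilon w$. ∎

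The second lemma compares the sample norm with the population norm.

**Lemma 2** Let Assumptions 2 and 4 hold, and let $\lambda,\delta>0$. With probability at least $1-\rho^4\gamma(\lambda)^2/(\delta^2m)$,
$$\big|\|g\|_2^2-\|g\|_m^2\big|\le\delta\|g\|_\lambda^2\quad\text{for all }g\in\mathbb H.\tag{6}$$

*Proof.* Let $Z_{ll'}=m^{-1}\sum_j\phi_l(\mathbf x_j)\phi_{l'}(\mathbf x_j)-\mathbf 1\{l=l'\}$. This is a centered sample mean, so $\mathrm EZ_{ll'}^2\le\mathrm E[\phi_l^2\phi_{l'}^2]/m\le\rho^4/m$. Thus $Z=\sum_{l,l'}a_la_{l'}Z_{ll'}^2$ has mean at most $\rho^4\gamma(\lambda)^2/m$. By Markov's inequality, $Z\le\delta^2$ with the stated probability. For every $g=\sum_l\theta_l\phi_l\in\mathbb H$, Cauchy–Schwarz gives
$$\big|\|g\|_m^2-\|g\|_2^2\big|=\Big|\sum_{l,l'}\theta_l\theta_{l'}Z_{ll'}\Big|\le\sqrt Z\,\sum_l\frac{\theta_l^2}{a_l}=\sqrt Z\,\|g\|_\lambda^2.\qquad∎$$

**Proposition 1** Let Assumptions 1–4 hold, with $\lambda\ge\overline\sigma_0^2/(mn)$, $\delta>0$ and $\delta+\lambda B<1$. On the event (6), $\mathbf F$ has rank $q$ and
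$$\mathrm{MSE}(\mathbf x)\le\frac{B}{1-\delta-\lambda B}\,\lambda\Gamma_\lambda(\mathbf x)\quad\text{for all }\mathbf x\in\mathscr X.$$

*Proof.* For any $g=h+\mathbf f^\top b$, bound $\|g\|_2^2$ by (6) and $\|g\|_{\mathbb H}^2$ by (5):
$$\|g\|_\lambda^2\le\|g\|_m^2+\delta\|g\|_\lambda^2+\lambda B\big(\|h\|_{\mathbb H}^2+\|g\|_\lambda^2\big).$$
With $B'=B/(1-\delta-\lambda B)$, this implies
$$\|g\|_\lambda^2\le B'\big(\|g\|_m^2+\lambda\|h\|_{\mathbb H}^2\big).\tag{7}$$
If $\mathbf Fb=0$, then (7) with $h=0$ gives $\|\mathbf f^\top b\|_2=0$, so $b=0$ by Assumption 3. Hence $\mathbf F$ has rank $q$. Applying (4) and (7) to the function in Lemma 1, we obtain
$$\mathrm{MSE}(\mathbf x)^2=g(\mathbf x)^2\le\Gamma_\lambda(\mathbf x)\|g\|_\lambda^2\le B'\lambda\Gamma_\lambda(\mathbf x)\,\mathrm{MSE}(\mathbf x).\qquad∎$$

Proposition 1 allows $\lambda$ to exceed $\overline\sigma_0^2/(mn)$. By keeping $\lambda$ above a negative power of $m$, we can treat all values of $n$ at once.

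**Theorem 1** Let (3) and Assumptions 1–4 hold, and fix $\alpha>0$. There are constants $C$ and $m_1$ such that, for every $m\ge m_1$ and $n\ge1$, with probability at least $1-C\log^{2/\kappa}(m)/m$,
$$\mathscr M\le C\log^{1/\kappa}(m)\max\left\{\frac1{mn},\frac1{m^\alpha}\right\}.\tag{8}$$
In particular, $\mathscr M\lesssim_{\mathbb P_{\mathbf X_m}}\overline R^{\mathrm{IMSE}}(m,n)$, however $n$ depends on $m$.

*Proof.* For $0<\lambda<1$, let $D=\{(2/c)\log(1/\lambda)\}^{1/\kappa}$. We have $a_l\le1$ for $l\le D$, while (3) gives $a_l\le\mu_l/\lambda\le C_0e^{-cl^\kappa/2}$ for $l>D$. So every design satisfies
$$\gamma(\lambda)\le D+C_0\sum_le^{-cl^\kappa/2}.$$

Take $\delta=1/2$ and $\lambda=\max\{\overline\sigma_0^2/(mn),m^{-\alpha}\}$. For large $m$, uniformly in $n$, every design has $\lambda B\le1/4$ and $\gamma(\lambda)=O(\log^{1/\kappa}m)$. By Lemma 2, (6) holds for all $k$ designs outside an event of probability $O(\log^{2/\kappa}(m)/m)$. Integrating Proposition 1 then bounds the IMSE of each design by $4B\lambda\gamma(\lambda)$, which proves (8).

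For $\alpha=r/2$ and $m\ge3$, the right side of (8) is at most $C\overline R$. ∎

We now turn to selection.

**Theorem 2** Let (3) and Assumptions 1–4 hold.

(i) $\mathscr P\le4k^3\mathscr M/\Delta_0^2$, and hence $\mathscr P\lesssim_{\mathbb P_{\mathbf X_m}}\overline R^{\mathrm{IMSE}}(m,n)$.

Suppose further that Assumption 5 holds and the $M_i$ are independent, and fix $\xi\in(0,1/2)$.

(ii) Under Assumption 6, for $m\ge m_0$ and with probability at least $1-\xi$,
$$\mathscr P\le k^2(1+d_1)\exp\left\{-\tfrac12d_2^{1/2}\Delta_0\overline R^{-1/2}\right\}.$$

(iii) Under Assumption 7, for $m\ge m_0$ and with probability at least $1-\xi$,
$$\mathscr P\le k^2\exp\left\{-\tfrac14d_3^{-1}\Delta_0^2\overline R^{-1}\right\}.$$

If the $M_i$ are dependent, (ii) and (iii) hold with $\Delta_0/\sqrt2$ in place of $\Delta_0$ on the right side.

*Proof.* Fix $\mathbf X_m$. We may assume that every $\mathbf F_i$ has rank $q$, since otherwise $\overline V=\infty$ and both (i) and (9) below are trivial. Let $e_i=y_i(\mathbf x)-\widehat y_i(\mathbf x)$. If design $i$ is falsely selected and design $i'$ is best, then $y_i-y_{i'}\ge\Delta_0$ and $\widehat y_i\le\widehat y_{i'}$ at $\mathbf x$. Therefore
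$$p(\mathbf x)\le\sum_{i\ne i'}\mathbb P_{M,\varepsilon}(e_i-e_{i'}\ge\Delta_0).$$
Each difference has second moment at most $4\overline V(\mathbf x)$. Markov's inequality and $\mathrm E_{\mathbf x^*}[\overline V(\mathbf x^*)]\le k\mathscr M$ give (i).

Under Assumption 5, each difference is a centered Gaussian variable. For independent $M_i$ its variance is at most $2\overline V(\mathbf x)$, so $p(\mathbf x)\le k^2\exp\{-\Delta_0^2/(4\overline V(\mathbf x))\}$. Hence, for every $t>0$,
$$\mathscr P\le k^2\exp\left\{-\frac{\Delta_0^2}{4t\overline R}\right\}+\mathbb P_{\mathbf x^*}\big(\overline V(\mathbf x^*)>t\overline R\big).\tag{9}$$
Take $t=\Delta_0/(2\sqrt{d_2\overline R})$ for (ii), and $t=d_3$ for (iii). For dependent $M_i$, use the variance bound $4\overline V(\mathbf x)$ instead. ∎

## 4 EXAMPLES

The proofs are now complete. We add two examples about the hypotheses of Theorem 2.

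**1. Bounded eigenfunctions.** Suppose that (3) and Assumptions 1–4 hold, and that $|\phi_l^i(\mathbf x)|\le C_\phi$ for all $i$, $l$ and $\mathbf x$. Then $\Gamma_\lambda(\mathbf x)\le C_\phi^2\gamma(\lambda)$, so the proof of Theorem 1 gives (8) with $\sup_{\mathbf x}\overline V(\mathbf x)$ in place of $\mathscr M$. Assumption 7 therefore holds automatically.

**2. Dependent designs.** We show that the constant $1/4$ in (iii) requires some restriction on the joint law of the $M_i$. Let $k=2$, $n=1$, $\mathbf f_i\equiv1$, $\beta_i=0$ and $M_2=-M_1$, with $N(0,1)$ errors. Take $\mathbb P_{\mathbf x}$ uniform on $[0,1]$, $\phi_1=1$, $\mu_1=1$, and
$$\phi_{2j}(x)=\sqrt2\cos2\pi jx,\qquad\phi_{2j+1}(x)=\sqrt2\sin2\pi jx,\qquad\mu_{2j}=\mu_{2j+1}=\tfrac34e^{-\sqrt{2j}}.$$
The kernel is stationary, Assumptions 1–5 hold, $\kappa=1/2$, and $\overline R=\log^2(m)/m$ for large $m$. Inequality (5) holds with $B=1$, because $g$ and $h$ differ only in their first coefficient. With $L=\log(3/(4\lambda))$, comparison with an integral gives, as $\lambda\to0$,
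$$\Gamma_\lambda(x)=\gamma(\lambda)=\int_0^\infty\frac{2z\,dz}{1+e^{z-L}}+O(1)=L^2+O(1).$$

Let $\delta=m^{-1/4}$. We work on the event that (6) holds for both $\lambda=1/m$ and $\lambda=1/(2m)$, whose probability tends to one by Lemma 2. Proposition 1 with $\lambda=1/m$ gives $\overline V(x)\le\{\log^2(3m/4)+O(1)\}/m\le\overline R$ for large $m$. So Assumption 7 holds with $d_3=1$.

The vector $(\overline{\mathbf Y}_1-\overline{\mathbf Y}_2)/2$ observes $M_1$ with noise variance $1/2$, and $\overline{\mathbf Y}_1+\overline{\mathbf Y}_2$ is independent noise. Given all the data, $M_1(x)$ is thus Gaussian with mean $U=w^\top(\overline{\mathbf Y}_1-\overline{\mathbf Y}_2)/2$ for some $w$. Its variance is $v=\|h\|_{\mathbb H}^2+w^\top w/2$, where $h=K(\cdot,x)-\sum_jw_jK(\cdot,x_j)$.

Now take $\lambda=1/(2m)$ and $u=\sum_la_l\phi_l(x)\phi_l$, so that $u(x)=\|u\|_\lambda^2=\gamma(\lambda)$. Cauchy–Schwarz and (6) give
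$$\gamma(\lambda)^2=\{\langle u,h\rangle_{\mathbb H}+w^\top u(\mathbf X_m)\}^2\le v\{\|u\|_{\mathbb H}^2+2m\|u\|_m^2\}\le2m(1+\delta)v\gamma(\lambda).$$
Since $\gamma(\lambda)=\log^2(3m/2)+O(1)$, we get $v\ge v_0=(\log^2m+\tfrac12\log m)/(2m)$ for large $m$.

The variable $U$ is centered Gaussian with bounded variance, so $|U|\le1/m$ has probability at least a constant times $1/m$. On that event, whichever design is chosen, the selection is false with conditional probability at least $\mathbb P\{N(0,v_0)\ge\Delta_0/2+1/m\}$. These bounds are uniform in $x$, so the Gaussian tail estimate gives
$$\log\mathscr P\ge-\frac{\Delta_0^2m}{4\log^2m+2\log m}-O(\log m).$$
Hence $\mathscr P/\exp\{-\Delta_0^2/(4\overline R)\}\to\infty$ in probability.

## 5 CONCLUSIONS

For exponentially decaying kernels under Assumptions 1–4, the OSOA rates for the maximal IMSE and IPFS follow from one pointwise bound on the SK error. That bound treats the regression term and the Gaussian process together, and it rests on a scalar variance calculation. With Gaussian noise and Assumption 6 or 7, a union bound gives the exponential rates for IPFS, with the original constants for independently modeled designs. When the eigenfunctions are uniformly bounded, the pointwise bound also verifies Assumption 7.
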